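# A Short Convergence Proof for a Splitting Algorithm for Coupled Primal–Dual Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Vũ's convergence theorem for a variable metric splitting algorithm for coupled primal–dual monotone inclusions with cocoercive terms in real Hilbert spaces. The hypotheses are the original ones: a solution exists, the linear coupling is nonzero, the preconditioners are nondecreasing and obey a step-size bound, the relaxation parameters lie in $[\varepsilon,1]$, and the errors and operator perturbations are summable. The conclusions are also the original ones: weak convergence, and strong convergence under demiregularity. One elementary inequality, used twice, takes the place of the forward-backward machinery behind the original proof. The only result needed about maximally monotone operators is Minty's theorem, which makes the iteration well defined.

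**Keywords** coupled system · monotone inclusion · cocoercivity · primal-dual algorithm · variable metric · weak convergence

**Mathematics Subject Classification** 47H05 · 49M29 · 49M27 · 90C25

## 1 Introduction

Systems of monotone inclusions with a cocoercive coupling arise in evolution problems, game theory and signal processing [1]. When linear compositions are also present, they are usually treated by primal-dual methods. A basic method of this kind was identified in [2] as a proximal point iteration in a suitable metric. Forward steps were added in [3, 4], and variable metrics in [5]. Vũ [6] then allowed cocoercive couplings among both the primal and the dual variables, evaluated through approximations that change at each iteration. We give a simpler proof of his main result, [6, Theorem 3.1].

The proof in [6] has three layers. First, the algorithm is recast as a forward-backward iteration, using a sum theorem for maximally monotone operators and resolvents in changing metrics. Second, since the errors may grow with the iterates, a separate nonexpansiveness argument shows that the iterates are bounded and the errors summable. Third, [5, Theorem 4.1] is invoked. Its proof estimates the distances to solutions again, compares each iterate with an error-free one, uses twice the weak–strong closedness of maximally monotone graphs, and ends with the quasi-Fejér theory of [7]. The third layer can be replaced by the averaged operator analysis of [8], which also relies on [7] and on errors already known to be summable. More direct analyses of forward-backward steps are given in [9, 10]. They measure distances in a fixed norm, and they identify cluster points through the maximality of the sum of the two operators.

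Our proof rests on one inequality between two forward-backward steps, Lemma 2.1.

- Comparing the inexact step actually computed with a solution shows, in a single estimate, that the iterates are bounded, that their distances to solutions converge, and that the residuals vanish.
- Comparing it with one exact step taken from a weak cluster point shows both that this point is a solution and that the values of the cocoercive operator converge strongly.

We therefore need no sum theorem, closedness theorem, nonexpansiveness lemma or auxiliary error-free sequence, and the primal-dual metric is never inverted.

The ingredients have precedents, and our contribution is this way of combining them. The product space and its metric come from [2–6]. With its left-hand side replaced by zero, Lemma 2.1 is the transportation formula of Monteiro and Svaiter [9, Lemma 2.8] combined with monotonicity; it is applied at a solution in [10, Theorem 1]. Testing against a step from the cluster point adapts the devices of Minty [11] and Browder [12]. The treatment of errors borrows a squeezing argument used in [7, 9] and a cancellation familiar from perturbed evolution equations [13]. Uniqueness of the cluster point is Opial's argument [14] in the variable metric form of [7]. All the arguments we need from these sources, except Minty's theorem, are written out below.

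Section 2 states the problem and proves the technical results. Section 3 states the algorithm and proves the theorem.

## 2 Problem Formulation and Technical Results

### 2.1 Problem Formulation

**Problem 2.1** Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_m$ and $\mathcal G=\mathcal G_1\oplus\dots\oplus\mathcal G_s$ be direct sums of real Hilbert spaces. Throughout, $i$ ranges over $\{1,\dots,m\}$ and $k$ over $\{1,\dots,s\}$. The data are:

- vectors $z_i\in\mathcal H_i$ and $r_k\in\mathcal G_k$;
- maximally monotone operators $A_i\colon\mathcal H_i\rightrightarrows\mathcal H_i$ and $B_k\colon\mathcal G_k\rightrightarrows\mathcal G_k$;
- bounded linear operators $L_{k,i}\colon\mathcal H_i\to\mathcal G_k$;
- maps $C_i\colon\mathcal H\to\mathcal H_i$ and $S_k\colon\mathcal G\to\mathcal G_k$ such that $\mathbf C=(C_i)_i$ is $\nu_0$-cocoercive and $\mathbf S=(S_k)_k$ is $\mu_0$-cocoercive, where $\nu_0,\mu_0>0$.

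We seek a point in the set $\Omega$ of pairs $(\mathbf x,\mathbf v)\in\mathcal H\oplus\mathcal G$ such that, for all $i$ and $k$,

$$
z_i-\sum_k L_{k,i}^*v_k\in A_ix_i+C_i\mathbf x
\quad\text{and}\quad
\sum_i L_{k,i}x_i-r_k\in B_kv_k+S_k\mathbf v. \tag{1}
$$

**Notation and background.** Weak and strong convergence are written $\rightharpoonup$ and $\to$. A map $Q$ is *$\beta$-cocoercive* if $\langle u-u'\mid Qu-Qu'\rangle\ge\beta\|Qu-Qu'\|^2$ for all $u,u'$. It is *demiregular* at $u$ if $u_n\rightharpoonup u$ and $Qu_n\to Qu$ imply $u_n\to u$ [1]. We write $\succeq$ for the usual order on bounded self-adjoint operators. For $\alpha>0$, the class $\mathcal P_\alpha$ consists of those that satisfy $U\succeq\alpha\,\mathrm{Id}$, and $\|x\|_U^2=\langle Ux\mid x\rangle$.

Minty's theorem [11] states that the resolvent $J_A=(\mathrm{Id}+A)^{-1}$ of a maximally monotone operator $A$ on a real Hilbert space is single-valued and everywhere defined. If $U\in\mathcal P_\alpha$, then $UA$ is maximally monotone for the scalar product $\langle\cdot\mid U^{-1}\cdot\rangle$, directly from the definition. Hence $J_{UA}$ is single-valued and everywhere defined, and

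$$
p=J_{UA}(x-Ut)\quad\Longleftrightarrow\quad U^{-1}(x-p)-t\in Ap. \tag{2}
$$

The identity $\langle U^{-1}x\mid x\rangle=\max_y\big(2\langle x\mid y\rangle-\langle Uy\mid y\rangle\big)$ gives, for $U,U'\in\mathcal P_\alpha$,

$$
U'\succeq U\ \Longrightarrow\ U^{-1}\succeq U'^{-1};\qquad\text{in particular,}\quad U^{-1}\succeq\|U\|^{-1}\mathrm{Id}. \tag{3}
$$

### 2.2 Technical Results

In this subsection, $\mathcal K$ is a real Hilbert space, $T\colon\mathcal K\rightrightarrows\mathcal K$ is monotone, $Q\colon\mathcal K\to\mathcal K$ is $\beta$-cocoercive with $\beta>0$, and $Z=\{w:-Qw\in Tw\}$. We call a triple $(u,h,g)\in\mathcal K^3$ a *step* if

$$
g-Qu\in T(u-h).
$$

Thus $(w,0,0)$ is a step exactly when $w\in Z$.

**Lemma 2.1** *Any two steps $(u,h,g)$ and $(u',h',g')$ satisfy*

$$
\beta\Big\|Qu-Qu'-\frac{h-h'}{2\beta}\Big\|^2\le\big\langle (u-h)-(u'-h')\mid g-g'\big\rangle+\frac{\|h-h'\|^2}{4\beta}. \tag{4}
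$$

*Proof.* Set $q=Qu-Qu'$. Monotonicity of $T$ and then cocoercivity of $Q$ give

$$
\big\langle (u-h)-(u'-h')\mid g-g'\big\rangle\ge\langle u-u'\mid q\rangle-\langle h-h'\mid q\rangle\ge\beta\|q\|^2-\langle h-h'\mid q\rangle .
$$

Completing the square gives (4). $\square$

**Proposition 2.1** *Suppose that $Z\ne\varnothing$. Let $\zeta>1/(2\beta)$, let $0<\varepsilon\le\lambda_n\le1$, and let $W_n\in\mathcal P_\zeta$ satisfy $W_n\succeq W_{n+1}$ for all $n\in\mathbb N$. Let $(u_n)$, $(h_n)$, $(e_n)$, $(f_n)$ be sequences in $\mathcal K$, and assume the following.*

(i) *For every $w\in\mathcal K$, there is $h\in\mathcal K$ such that $(w,h,W_0h)$ is a step.*

(ii) *For every $n$, $(u_n,h_n,W_nh_n-e_n)$ is a step and $u_{n+1}=u_n-\lambda_nh_n+f_n$.*

(iii) *For every $n$, $\|e_n\|+\|f_n\|\le\chi_n(1+\|u_n\|)$, where $\sum_n\chi_n<+\infty$.*

*Then there is $\bar u\in Z$ such that $u_n\rightharpoonup\bar u$ and $Qu_n\to Q\bar u$.*

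*Proof.* Write $\|\cdot\|_n=\|\cdot\|_{W_n}$, $\rho=\|W_0\|$, $y_n=u_n-h_n$ and $g_n=W_nh_n-e_n$.

*1. Comparison with a solution.* Fix $w\in Z$, and set

$$
\phi_n=\|u_n-w\|_n,\qquad \psi_n=\|u_n-\lambda_nh_n-w\|_n .
$$

Lemma 2.1, applied to $(u_n,h_n,g_n)$ and $(w,0,0)$, gives $\langle y_n-w\mid W_nh_n-e_n\rangle\ge-\|h_n\|^2/(4\beta)$. Hence, with $\gamma=\varepsilon\big(\zeta-1/(2\beta)\big)>0$,

$$
\begin{aligned}
\psi_n^2&=\phi_n^2-2\lambda_n\langle y_n-w\mid W_nh_n\rangle-\lambda_n(2-\lambda_n)\|h_n\|_n^2\\
&\le\phi_n^2+2\|e_n\|\,\|\lambda_n(y_n-w)\|-\gamma\|h_n\|^2 .
\end{aligned} \tag{5}
$$

The vector $\lambda_n(y_n-w)=(u_n-\lambda_nh_n-w)-(1-\lambda_n)(u_n-w)$ has norm at most $(\psi_n+\phi_n)/\sqrt\zeta$. With $\theta_n=2\|e_n\|/\sqrt\zeta$, we obtain

$$
\psi_n^2-\phi_n^2+\gamma\|h_n\|^2\le\theta_n(\psi_n+\phi_n). \tag{6}
$$

Dropping the term in $h_n$ and cancelling $\psi_n+\phi_n$ gives $\psi_n\le\phi_n+\theta_n$, which is also true if $\psi_n+\phi_n=0$. Since $\|\cdot\|_{n+1}\le\|\cdot\|_n\le\sqrt\rho\,\|\cdot\|$, it follows that

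$$
\phi_{n+1}-\sqrt\rho\,\|f_n\|\le\psi_n\le\phi_n+\theta_n. \tag{7}
$$

By (7), (iii) and $\|u_n\|\le\|w\|+\phi_n/\sqrt\zeta$, there is a constant $M>0$ such that

$$
1+\phi_{n+1}\le(1+M\chi_n)(1+\phi_n).
$$

So $(1+\phi_n)/\prod_{j<n}(1+M\chi_j)$ is nonincreasing. As the product converges, **$(\phi_n)$ converges**. In particular $(u_n)$ is bounded, and $e_n,f_n\to0$ by (iii). By (7), $(\psi_n)$ has the same limit as $(\phi_n)$. Then (6) gives **$h_n\to0$**, and hence **$g_n\to0$**.

*2. Comparison with a step from a cluster point.* Now let $w$ be the weak limit of a subsequence of $(u_n)$, and take $h$ as in (i). Lemma 2.1, applied to $(u_n,h_n,g_n)$ and $(w,h,W_0h)$, gives

$$
\beta\Big\|Qu_n-Qw-\frac{h_n-h}{2\beta}\Big\|^2\le\langle y_n-w+h\mid g_n-W_0h\rangle+\frac{\|h_n-h\|^2}{4\beta}. \tag{8}
$$

Along the subsequence, $y_n\rightharpoonup w$, so the right-hand side tends to

$$
-\|h\|_0^2+\frac{\|h\|^2}{4\beta}\le-\Big(\zeta-\frac1{4\beta}\Big)\|h\|^2 .
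$$

The left-hand side is nonnegative, so $h=0$, and therefore **$w\in Z$**. With $h=0$, the right-hand side of (8) tends to $0$ along the whole sequence, because $(y_n)$ is bounded. Thus **$Qu_n\to Qw$**.

*3. Uniqueness of the cluster point.* Let $w,w'$ be weak sequential cluster points of $(u_n)$, and set $t=w-w'$. For $l\ge n$, we have $0\preceq W_n-W_l\preceq\rho\,\mathrm{Id}$, so

$$
\|W_nt-W_lt\|^2\le\rho\big(\|t\|_n^2-\|t\|_l^2\big).
$$

Since $(\|t\|_n)$ is nonincreasing, $(W_nt)$ is a Cauchy sequence; call its limit $t^*$. By parts 1 and 2, the numbers

$$
\|u_n-w'\|_n^2-\|u_n-w\|_n^2=\langle 2u_n-w-w'\mid W_nt\rangle
$$

converge. Along the two subsequences, their limit is $\langle t\mid t^*\rangle$ and $-\langle t\mid t^*\rangle$, respectively. Hence $0=\langle t\mid t^*\rangle\ge\zeta\|t\|^2$, and $w=w'$.

The bounded sequence $(u_n)$ thus has exactly one weak sequential cluster point $\bar u$, so $u_n\rightharpoonup\bar u$. Part 2 gives $\bar u\in Z$ and $Qu_n\to Q\bar u$. $\square$

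## 3 Algorithm and Convergence

The following is [6, Algorithm 3.1], with its intermediate variables substituted.

**Algorithm 3.1** Set $\beta=\min\{\nu_0,\mu_0\}$. Let $\alpha>0$, $0<\varepsilon\le\min\{1,\beta\}$ and $\lambda_n\in[\varepsilon,1]$. Starting from any $(\mathbf x_0,\mathbf v_0)\in\mathcal H\oplus\mathcal G$, compute $\mathbf x_n=(x_{i,n})_i$ and $\mathbf v_n=(v_{k,n})_k$ by

$$
\begin{aligned}
p_{i,n}&=J_{U_{i,n}A_i}\Big(x_{i,n}-U_{i,n}\Big(\sum_kL_{k,i}^*v_{k,n}+C_{i,n}\mathbf x_n+c_{i,n}-z_i\Big)\Big)+a_{i,n},\\
q_{k,n}&=J_{V_{k,n}B_k}\Big(v_{k,n}+V_{k,n}\Big(\sum_iL_{k,i}(2p_{i,n}-x_{i,n})-S_{k,n}\mathbf v_n-d_{k,n}-r_k\Big)\Big)+b_{k,n},\\
x_{i,n+1}&=x_{i,n}+\lambda_n(p_{i,n}-x_{i,n}),\qquad v_{k,n+1}=v_{k,n}+\lambda_n(q_{k,n}-v_{k,n}).
\end{aligned} \tag{9}
$$

The parameters satisfy the following for all $i$ and $k$.

(a) $(U_{i,n})_n$ and $(V_{k,n})_n$ are bounded, $\succeq$-nondecreasing sequences in $\mathcal P_\alpha$, acting on $\mathcal H_i$ and $\mathcal G_k$, respectively.

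(b) $C_{i,n}\colon\mathcal H\to\mathcal H_i$ is such that $C_{i,n}-C_i$ is $\kappa_{i,n}$-Lipschitz and vanishes at a point $\bar{\mathbf s}$ independent of $i$ and $n$. Moreover, $\sum_n\kappa_{i,n}<+\infty$.

(c) $S_{k,n}\colon\mathcal G\to\mathcal G_k$ is such that $S_{k,n}-S_k$ is $\eta_{k,n}$-Lipschitz and vanishes at a point $\bar{\mathbf w}$ independent of $k$ and $n$. Moreover, $\sum_n\eta_{k,n}<+\infty$.

(d) The sequences $(a_{i,n})_n$, $(c_{i,n})_n$ in $\mathcal H_i$ and $(b_{k,n})_n$, $(d_{k,n})_n$ in $\mathcal G_k$ are absolutely summable.

**Theorem 3.1** ([6, Theorem 3.1]) *In Problem 2.1, assume that $\Omega\neq\varnothing$ and that some $L_{k,i}$ is nonzero. For every $n$, set*

$$
\delta_n=\Big(\sum_{i,k}\big\|\sqrt{V_{k,n}}\,L_{k,i}\sqrt{U_{i,n}}\big\|^2\Big)^{-1/2}-1,
$$

*and assume that*

$$
\zeta_n:=\frac{\delta_n}{(1+\delta_n)\max_{i,k}\{\|U_{i,n}\|,\|V_{k,n}\|\}}\ge\frac1{2\beta-\varepsilon}. \tag{10}
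$$

*Then there is $(\bar{\mathbf x},\bar{\mathbf v})\in\Omega$ for which the iterates of Algorithm 3.1 have the following properties.*

(a) *$x_{i,n}\rightharpoonup\bar x_i$ and $v_{k,n}\rightharpoonup\bar v_k$ for all $i$ and $k$.*

(b) *If $\mathbf C$ is demiregular at $\bar{\mathbf x}$, then $x_{i,n}\to\bar x_i$ for all $i$.*

(c) *If $\mathbf S$ is demiregular at $\bar{\mathbf v}$, then $v_{k,n}\to\bar v_k$ for all $k$.*

(d) *If, for some $j$, $C_j\mathbf x=Cx_j$ for all $\mathbf x$, where $C\colon\mathcal H_j\to\mathcal H_j$ is demiregular at $\bar x_j$, then $x_{j,n}\to\bar x_j$.*

(e) *If, for some $j$, $S_j\mathbf v=Dv_j$ for all $\mathbf v$, where $D\colon\mathcal G_j\to\mathcal G_j$ is demiregular at $\bar v_j$, then $v_{j,n}\to\bar v_j$.*

*Proof.* We verify the hypotheses of Proposition 2.1 in $\mathcal K=\mathcal H\oplus\mathcal G$. Bold letters collect components: $\mathbf A,\mathbf B,\mathbf U_n,\mathbf V_n$ act componentwise, $\mathbf C_n=(C_{i,n})_i$, $\mathbf S_n=(S_{k,n})_k$, and $\mathbf L\mathbf x=(\sum_iL_{k,i}x_i)_k$. Set

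$$
\begin{aligned}
T(\mathbf x,\mathbf v)&=(\mathbf A\mathbf x+\mathbf L^*\mathbf v-\mathbf z)\times(\mathbf B\mathbf v-\mathbf L\mathbf x+\mathbf r),\\
Q(\mathbf x,\mathbf v)&=(\mathbf C\mathbf x,\mathbf S\mathbf v),\\
W_n(\mathbf x,\mathbf v)&=(\mathbf U_n^{-1}\mathbf x-\mathbf L^*\mathbf v,\ \mathbf V_n^{-1}\mathbf v-\mathbf L\mathbf x).
\end{aligned}
$$

The operator $T$ is monotone because its terms in $\mathbf L$ form a skew operator. The map $Q$ is $\beta$-cocoercive, and $Z=\Omega$ by (1).

*The metric.* The operators $W_n$ are bounded and self-adjoint, and $W_n\succeq W_{n+1}$ by (3). For $u=(\mathbf x,\mathbf v)$, the Cauchy–Schwarz inequality over the pairs $(i,k)$ gives

$$
|\langle\mathbf L\mathbf x\mid\mathbf v\rangle|\le\sum_{i,k}\big\|\sqrt{V_{k,n}}\,L_{k,i}\sqrt{U_{i,n}}\big\|\,\|x_i\|_{U_{i,n}^{-1}}\|v_k\|_{V_{k,n}^{-1}}\le\frac{\|\mathbf x\|_{\mathbf U_n^{-1}}\|\mathbf v\|_{\mathbf V_n^{-1}}}{1+\delta_n}.
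$$

Since $\delta_n>0$ by (10), we deduce from $2ab\le a^2+b^2$ and (3) that

$$
\langle W_nu\mid u\rangle\ge\frac{\delta_n}{1+\delta_n}\Big(\|\mathbf x\|_{\mathbf U_n^{-1}}^2+\|\mathbf v\|_{\mathbf V_n^{-1}}^2\Big)\ge\zeta_n\|u\|^2 .
$$

Thus $W_n\in\mathcal P_\zeta$ with $\zeta=1/(2\beta-\varepsilon)>1/(2\beta)$.

*The iteration.* Fix $n$, and let $\mathbf p=\mathbf p_n-\mathbf a_n$ and $\mathbf q=\mathbf q_n-\mathbf b_n$ be the resolvent values in (9). By (2),

$$
\begin{aligned}
\mathbf U_n^{-1}(\mathbf x_n-\mathbf p)-\mathbf L^*(\mathbf v_n-\mathbf q)-\mathbf C_n\mathbf x_n-\mathbf c_n&\in\mathbf A\mathbf p+\mathbf L^*\mathbf q-\mathbf z,\\
\mathbf V_n^{-1}(\mathbf v_n-\mathbf q)-\mathbf L(\mathbf x_n-\mathbf p)-\mathbf S_n\mathbf v_n-\mathbf d_n+2\mathbf L\mathbf a_n&\in\mathbf B\mathbf q-\mathbf L\mathbf p+\mathbf r .
\end{aligned}
$$

This inclusion and the last line of (9) are exactly (ii), with

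$$
\begin{gathered}
u_n=(\mathbf x_n,\mathbf v_n),\qquad h_n=u_n-(\mathbf p,\mathbf q),\qquad f_n=\lambda_n(\mathbf a_n,\mathbf b_n),\\
e_n=\big((\mathbf C_n-\mathbf C)\mathbf x_n+\mathbf c_n,\ (\mathbf S_n-\mathbf S)\mathbf v_n+\mathbf d_n-2\mathbf L\mathbf a_n\big).
\end{gathered}
$$

The same computation for $n=0$, from an arbitrary starting point $w$, with $\mathbf C,\mathbf S$ in place of $\mathbf C_0,\mathbf S_0$ and with zero errors, gives (i). Finally,

$$
\|(\mathbf C_n-\mathbf C)\mathbf x_n\|\le\sum_i\kappa_{i,n}\|\mathbf x_n-\bar{\mathbf s}\|,\qquad
\|(\mathbf S_n-\mathbf S)\mathbf v_n\|\le\sum_k\eta_{k,n}\|\mathbf v_n-\bar{\mathbf w}\|,
$$

so (iii) follows from conditions (b)–(d) of Algorithm 3.1.

*Conclusion.* Proposition 2.1 provides $(\bar{\mathbf x},\bar{\mathbf v})\in\Omega$ such that

$$
\mathbf x_n\rightharpoonup\bar{\mathbf x},\qquad \mathbf v_n\rightharpoonup\bar{\mathbf v},\qquad \mathbf C\mathbf x_n\to\mathbf C\bar{\mathbf x},\qquad \mathbf S\mathbf v_n\to\mathbf S\bar{\mathbf v}.
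$$

The first two limits are (a). Assertions (b) and (c) follow by the definition of demiregularity, and so do (d) and (e) after taking the $j$th component. $\square$

**Remark 3.1** Keep the other hypotheses of Theorem 3.1, and replace (10) and $\lambda_n\in[\varepsilon,1]$ by

$$
\zeta:=\inf_n\zeta_n>0\quad\text{and}\quad 0<\inf_n\lambda_n\le\sup_n\lambda_n<2-\frac1{2\beta\zeta}.
$$

The same proof applies. Indeed, (5) holds with $\gamma=\inf_n\lambda_n\big((2-\lambda_n)\zeta-1/(2\beta)\big)>0$, estimate (6) needs only $|1-\lambda_n|\le1$, and part 2 needs only $\zeta>1/(4\beta)$. Parameter ranges of this type are known for related iterations [8, 10].

## 4 Conclusions

We have proved all five assertions of [6, Theorem 3.1] under their original hypotheses. Inequality (4), applied once at a solution and once at a step from a cluster point, is the only way in which monotonicity and cocoercivity enter the convergence argument. Maximality is used only to ensure that the resolvents in the algorithm can be evaluated at every point.

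## References

1. Attouch, H., Briceño-Arias, L.M., Combettes, P.L.: A parallel splitting method for coupled monotone inclusions. SIAM J. Control Optim. **48**, 3246–3270 (2010)
2. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
3. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
4. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. **38**, 667–681 (2013)
5. Combettes, P.L., Vũ, B.C.: Variable metric forward-backward splitting with applications to monotone inclusions in duality. Optimization **63**, 1289–1318 (2014)
6. Vũ, B.C.: A splitting algorithm for coupled system of primal-dual monotone inclusions. Preprint hal-00826597v2 (2014)
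7. Combettes, P.L., Vũ, B.C.: Variable metric quasi-Fejér monotonicity. Nonlinear Anal. **78**, 17–31 (2013)
8. Glaudin, L.E.: Variable metric algorithms driven by averaged operators. arXiv:1807.04027 (2018)
9. Svaiter, B.F.: A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. arXiv:1204.1353 (2012)
10. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449 (2019)
11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
12. Browder, F.E.: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Amer. Math. Soc. **74**, 660–665 (1968)
13. Brézis, H.: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert. North-Holland, Amsterdam (1973)
14. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
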